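# A Sparsity Dichotomy for Support Vector Machines and the Kernelized Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many support vectors a kernel support vector machine (SVM) has on $n$ random points in $\mathbb R^d$, when the labels are free of noise and the classes are well separated. For every analytic kernel, such as the Gaussian, the hard-margin SVM has $O((\log n)^{d-1})$ support vectors. This order is attained by an analytic kernel, and by the Gaussian up to a power of $\log\log n$. For every Matérn kernel, such as the Laplace kernel, a constant fraction of all points are support vectors once the fixed bandwidth is small enough. Infinite smoothness does not restore sparsity: a kernel with spectral decay $\exp(-|\omega|^p)$ and $p<1/2$ gives $\Omega(n/\log n)$ support vectors.

For the kernelized Lasso we locate the transition exactly, at $p=1$. We also obtain a count of the support vectors along the whole soft-margin regularization path, with polylogarithmic additive error.

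## 1 Introduction

The cost of storing and evaluating a kernel SVM is proportional to its number of support vectors. Steinwart [Ste03a, Ste03b] showed that this number grows linearly with the sample size if the labels are noisy. That leaves the situation for which the method was designed: two classes that can be separated with a margin.

Jaggi [Jag13] proved that the SVM and the Lasso are equivalent optimization problems, with support vectors corresponding to non-zero coefficients. He asked which distributions guarantee few support vectors (his Section 4.3). He also proposed a kernelized Lasso, and asked how the choice of kernel affects its solution (his Section 4.2).

We address both questions in fixed dimension. The distribution turns out to matter little, and the kernel a great deal. On the same data and at the same bandwidth, the Gaussian kernel can give polylogarithmically many support vectors while the Laplace kernel gives linearly many.

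**Support Vector Machines.** Let $X_1,\dots,X_n\in Q:=[-1,1]^d$ have labels $y_i\in\{\pm1\}$. Let $\kappa$ be a kernel with reproducing kernel Hilbert space $\mathcal H$ and feature map $\Phi(x)=\kappa(\cdot,x)$. The SVM solves

$$\min_{w\in\mathcal H}\ \tfrac12\|w\|^2+C\sum_i\big(1-y_iw(X_i)\big)_+ ,\qquad C\in(0,\infty].\tag{1}$$

The value $C=\infty$ stands for the hard-margin SVM, with constraints $y_iw(X_i)\ge1$ and margin $\gamma=1/\|w\|$. We write $N$ for the number of support vectors.

**Lasso.** We use the kernelized Lasso in penalized form, and allow any target $b\in\mathcal H$:

$$\min_{\beta\in\mathbb R^n}\ \tfrac12\Big\|\sum_i\beta_i\Phi(X_i)-b\Big\|^2+\lambda\sum_i|\beta_i|,\qquad\lambda>0 .\tag{2}$$

**The Dichotomy.** Let $\kappa_p$ be the kernel whose Fourier transform decays like $\exp(-|\omega|^p)$, defined in Section 2. For separated classes, the following statements about the hard-margin SVM hold with high probability.

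- For an analytic kernel and any bounded density, $N=O((\log n)^{d-1})$. The margin enters only polylogarithmically, and the labels may be adversarial (Theorem 6).
- On two concentric shells, $N=\Theta((\log n)^{d-1})$ for $\kappa_1$, and $N=(\log n)^{d-1-o(1)}$ for the Gaussian (Theorem 10).
- Suppose that the density is bounded below on some cube, and that the bandwidth is a small constant. Then $N=\Theta(n)$ for all Matérn kernels, and $N=\Omega(n/\log n)$ for $\kappa_p$ with $p<1/2$ (Theorem 11).

The Lasso with kernel $\kappa_p$ has polylogarithmic support for every target if and only if $p\ge1$ (Corollary 14). For the SVM, we do not settle the range $1/2\le p<1$. All constants depend on $d$.

**Related Work.** For analytic kernels, [SSWB00] showed that the fraction of points exactly on the margin of a $\nu$-SVM tends to zero. For the Gaussian kernel and slowly vanishing regularization, [Ste03b] showed that $N/n$ tends to twice the Bayes risk; see [BT07] for other losses. Without noise this gives $N=o(n)$. We know of no earlier polylogarithmic bound in dimension $d\ge2$, and of no linear lower bound for general Matérn kernels on separated classes.

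Much recent work lets the dimension grow with $n$. In that regime all points can be support vectors [HMX21, ASH21]. In fixed dimension, [PSW21] derived power laws by scaling heuristics, for rough kernels and classes that touch. Coresets and sparsification [GJ09, CSS13] produce sparse approximate solutions, but do not bound the support of the exact one.

A related phenomenon is the self-regularization of the nonparametric maximum likelihood estimator for Gaussian mixtures. This estimator has logarithmically many atoms on the line [PW20], and polylogarithmically many after random reweighting [Jia26]. We credit the tools in our proofs where they are used.

**Notation.** We write $Q_r=[-r,r]^d$ and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. The norm and inner product of $\mathcal H$ carry no subscript, while $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are Lebesgue norms. The negative part of $v$ is $v_-=\max(-v,0)$. The letters $K,c$ denote positive constants that may change from line to line, and $A\lesssim B$ means $A\le KB$.

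## 2 Kernels and Support Vectors

### 2.1 Support Vectors

The optimality conditions of (1) say that $w=\sum_i\alpha_iy_i\Phi(X_i)$, where

$$0\le\alpha_i\le C,\qquad \alpha_i=0\ \text{ if } y_iw(X_i)>1,\qquad \alpha_i=C\ \text{ if } y_iw(X_i)<1 .\tag{3}$$

The *support vectors* are the points with $\alpha_i>0$. For $C=\infty$ they all satisfy $w(X_i)=\pm1$, and $\sum_i\alpha_i=\|w\|^2$. The normalized vector $\alpha/\|w\|^2$ then solves the simplex formulation used in [Jag13].

### 2.2 Kernels

Our examples have a bandwidth $\tau>0$ and a radial weight $a$:

$$\kappa(x,x')=(2\pi)^{-d}\int \frac{e^{i\omega\cdot(x-x')/\tau}}{a(\omega)}\,d\omega .$$

For $\tau=1$ the norm is $\|u\|^2=(2\pi)^{-d}\int a|\hat u|^2$, and $\|u\|_\infty\lesssim\|u\|$.

The *Matérn kernels* have $a=\langle\omega\rangle^{2s}$ with $s>d/2$. The choice $s=(d+1)/2$ gives a multiple of the Laplace kernel.

The kernel $\kappa_p$ has $a=\exp(\langle\omega\rangle^p-1)$. It is infinitely differentiable for every $p>0$, and $\kappa_2$ is Gaussian.

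**Definition 1.** *A kernel is* analytic *if there are $\rho\in(0,1]$ and $\Lambda$ such that every $u\in\mathcal H$ extends holomorphically from $Q$ to*
$$U=\{z\in\mathbb C^d:\operatorname{dist}_\infty(z,Q)<\rho\},$$
*with $|u|\le\Lambda\|u\|$ on $U$.*

By Cauchy–Schwarz, this holds whenever $\int e^{c|\omega|}/a(\omega)\,d\omega<\infty$ for some $c>0$. So $\kappa_p$ is analytic for $p\ge1$, and so are the inverse multiquadric kernels.

**Cutoff Functions.** By a *kernel of order* $p<1$ we mean either $\kappa_p$ or a Matérn kernel, to which we assign $p=1/4$. In both cases
$$a\ge a(0)=1\qquad\text{and}\qquad|\nabla\log a|\lesssim\langle\omega\rangle^{p-1}.$$

Fix $p<\sigma<\sigma'<1$. If $p<1/2$, we also require $\sigma>p/(1-p)$. There is a probability density $\vartheta$ supported in $[-1,1]$ with $|\hat\vartheta(\xi)|\lesssim\exp(-|\xi|^{\sigma'})$, obtained as an infinite convolution of uniform densities [Ing34].

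The *cutoff* of radius $r$ and width $\delta\le r$ is the convolution of the indicator of $Q_r$ with $\prod_k\delta^{-1}\vartheta(x_k/\delta)$. It belongs to $\mathcal H$, takes values in $[0,1]$, equals one on $Q_{r-\delta}$, and is supported in $Q_{r+\delta}$.

**Lemma 2 (Locality).** *Consider a kernel of order $p<1$ with $\tau=1$. Put $q=(\sigma-p)/p$. For $M\ge1$ and a suitable constant $K$, put*
$$\|u\|_{(M)}^2=\|u\|^2+M\|u\|_2^2,\qquad \varepsilon_M=K(1+\log M)^{-q}.$$
*The following hold for $u,v\in\mathcal H$, with constants depending only on $d$ and $a$.*

*i) Let $\chi$ be a cutoff of width $\delta$ and radius at most $L$. Put $\ell=\log(2+L/\delta)$ and $t=\varepsilon_M\delta^{-\sigma}$. If $t\le1$, then*
$$\|\chi u\|_{(M)}\lesssim\ell^d\|u\|_{(M)},\qquad\big|\,\|\chi u\|^2-\langle u,\chi^2u\rangle\big|\lesssim t\,\ell^{2d}\|u\|_{(M)}^2 .$$

*ii) With the decreasing function $\Gamma(r)=K\exp\big(Kr^{-p/(1-p)}-r/4\big)$,*
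$$|\langle u,v\rangle|\le\iint\Gamma(|x-x'|)\,|u(x)|\,|v(x')|\,dx\,dx' .$$

*Proof.* See Appendix A. ∎

Taking $M$ large in i) shows that multiplication by any cutoff is bounded on $\mathcal H$.

## 3 The Dichotomy

### 3.1 Warm-Up: Dense Solutions of the Kernelized Lasso

In the Lasso we are free to choose the target, which makes lower bounds easier. The two lemmas of this subsection will be used again for the SVM.

**Theorem 3.** *Let the $X_i$ be independent and uniform in $Q$, and fix $\tau,\lambda>0$. For a Matérn kernel, there is a target $b\in\mathcal H$ such that the solution of (2) has at least $cn$ non-zero entries with probability $1-O(1/n)$. For $\kappa_p$ with $p<1$, the same holds with $cn/\log n$.*

*Proof.* Rescale space so that $\tau=1$ and $Q$ becomes $Q_L$. Let $f$ be a cutoff equal to one on $Q_L$. Let $\chi$ be a cutoff supported in $Q_L$ and equal to one on $Q_{L/4}$. Put
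$$b_0=\int\chi(x)\Phi(x)\,dx,\qquad b=b_0+\lambda f .$$

For $u=\sum_i\beta_i\Phi(X_i)$ we have $\langle u,f\rangle=\sum_i\beta_i$. Up to a constant, the objective is therefore
$$\tfrac12\|u-b_0\|^2+\lambda\sum_i(|\beta_i|-\beta_i).$$
So for the optimal $u$, the norm $\|u-b_0\|$ is at most the distance from $b_0$ to the cone generated by the $\Phi(X_i)$. By duality, this distance equals
$$\max\Big\{-\int\chi v\ :\ \|v\|\le1,\ v(X_i)\ge0\text{ for all }i\Big\}.$$

Lemma 4 below, applied to $\chi v$, gives
$$-\int\chi v=2\|(\chi v)_-\|_1-\|\chi v\|_1\le2\sqrt\eta\,\|\chi v\|\lesssim\sqrt\eta .$$
If $\psi\in\mathcal H$ is supported in $Q_{L/4}$ and vanishes at all $X_i$ with $\beta_i\ne0$, it follows that $\int\psi=\langle b_0-u,\psi\rangle\lesssim\sqrt\eta\,\|\psi\|$. Now apply Lemma 5. ∎

In both lemmas $\tau=1$. The $X_i$ are i.i.d. with $n\Pr[X_i\in Y]\ge2\nu\operatorname{vol}(Y)$ for all measurable $Y\subseteq Q_L$, where $L$ and $\nu/n$ are fixed. We set

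$$\eta=\begin{cases}KL^d\nu^{-2s/d}&\text{for a Matérn kernel, with }K=K(d,s),\\ \exp\big(-c(n/\log n)^{p/d}\big)&\text{for }\kappa_p\text{ with }p<1.\end{cases}$$

**Lemma 4 (Sampling).** *For suitable $K$ and $c$, with probability $1-O(1/n)$, every $v\in\mathcal H$ supported in $Q_L$ satisfies*

$$\|v_-\|_1\le\tfrac18\|v\|_1+\frac1\nu\sum_iv_-(X_i)+\sqrt\eta\,\|v\| .\tag{4}$$

*Proof.* See Appendix A. This is a one-sided variant of known inequalities for scattered data [MNW01, KS24]. ∎

**Lemma 5 (Counting).** *Let $S$ be a finite set and $K_*$ a constant. Suppose that*

$$\int\psi\le K_*\sqrt\eta\,\|\psi\|\quad\text{for all }\psi\in\mathcal H\text{ with }\psi\ge0,\ \operatorname{supp}\psi\subseteq Q_{L/4},\ \psi|_S=0 .\tag{5}$$

*Then for large $n$ we have $|S|\ge c(d,s,K_*)\,\nu L^d$ for a Matérn kernel, and $|S|\gtrsim n/\log n$ for $\kappa_p$.*

*Proof.* We use the two classical kinds of fooling functions for quadrature rules.

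For a Matérn kernel, split $Q_{L/4}$ into $m^d$ cells of side $h=L/(2m)$, where $m=\lceil(2|S|+1)^{1/d}\rceil$. At least half of the open cells miss $S$. Let $\psi$ consist of a rescaled copy of a fixed smooth bump in each of these cells. Then
$$\int\psi\gtrsim L^d\qquad\text{and}\qquad\|\psi\|\lesssim L^{d/2}(1+1/h)^s .$$
The second bound is immediate for integer $s$, and follows for other $s$ by interpolation. So (5) gives $\nu^{1/d}\lesssim1+1/h$. For large $n$ this means $m^d\gtrsim\nu L^d$.

For $\kappa_p$, put $m=\lceil|S|^{1/d}\rceil$. Trigonometric polynomials of period $L/4$ with frequency indices in $\{0,\dots,m\}^d$ form a space of dimension greater than $|S|$. Choose one such polynomial $P$ that vanishes on $S$ and whose coefficient vector has Euclidean norm one.

Let $\psi=\chi|P|^2$, where the cutoff $\chi$ equals one on $Q_{L/8}$ and is supported in $Q_{L/4}$. Then $\int\psi\ge(L/4)^d$. The coefficients of $|P|^2$ have absolute sum at most $(m+1)^d$, and $a(\omega+\xi)\le a(\omega)e^{K|\xi|^p}$. Hence $\|\psi\|\lesssim e^{Km^p}$, and (5) gives $m^p\gtrsim(n/\log n)^{p/d}$. ∎

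### 3.2 (Analytic ⇒ Sparse): Polylogarithmically Many Support Vectors

In this subsection $n\ge2$, and the $X_i$ are independent with densities on $Q$ bounded by some $\varphi\ge1$. They need not be identically distributed, so small random perturbations of an arbitrary dataset are covered. Constants depend only on $d$ and $\rho$.

**Geometric Intuition.** The support vectors lie on the hypersurfaces $\{w=\pm1\}$. To accuracy $2^{-m}$, an analytic function on $Q$ has about $m^d$ degrees of freedom. On an analytic hypersurface it has only about $m^{d-1}$. That many points therefore determine a thin set containing all the others, and further random points are unlikely to fall into it.

**Theorem 6.** *Let the kernel be analytic. With probability at least $1-n^{-2}$, the following holds simultaneously for all separable labelings that use both labels. If the hard-margin SVM has margin $\gamma$, then*
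$$N\le K\,\big(\log(2+\Lambda/\gamma)\big)^d\,\big(\log(n\varphi)\big)^{d-1}.$$

If the classes lie in two fixed disjoint compact sets and the kernel is universal, as all our examples are, then $\gamma$ is bounded below. In that case $N=O((\log n)^{d-1})$.

For an integer $D\ge1$, let $\mathcal F_D$ be the set of holomorphic functions $F$ on $U$ with $\sup_U|F|\le1$ and $\max_Q|F|\ge e^{-D}$.

*Proof.* Each support vector is a zero of one of the two functions $(w\pm1)/(1+\Lambda/\gamma)$. The function $w$ takes a value $\ge1$ and a value $\le-1$ on $Q$. So both functions belong to $\mathcal F_D$ with $D=\lceil\log(2+\Lambda/\gamma)\rceil$, and Proposition 7 applies. ∎

**Proposition 7 (Analytic hypersurfaces contain few random points).** *With probability at least $1-n^{-2}$, for all $D\ge1$, every $F\in\mathcal F_D$ vanishes at no more than $KD^d(\log(n\varphi))^{d-1}$ of the points $X_i$.*

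*Proof.* The argument is a form of sample compression [LW86]. Almost surely the points are distinct. Fix $D$, and put $m=\lceil K_0D\log(n\varphi)\rceil$ for a large constant $K_0$. Let $r=\lceil K_1Dm^{d-1}\rceil$ be as in Lemma 9 below. We bound the probability that some $F\in\mathcal F_D$ vanishes at $2r$ points. We may assume $2r\le n$.

Fix a sequence that is dense in $\mathcal F_D$ for the supremum norm on $Q$. For an index set $I$, let $G_I$ be its first member with $\max_{i\in I}|G_I(X_i)|\le2^{-m}$, if there is one. It depends only on $(X_i)_{i\in I}$.

Suppose that $F$ vanishes at $2r$ points. Take the subset given by Lemma 9 and enlarge it to exactly $r$ of these points, with index set $I$. Let $J$ index the other $r$ points. Then $G_I$ exists by density, and Lemma 9 gives

$$|G_I(X_j)|\le Kn2^{-m}\qquad\text{for all }j\in J.\tag{6}$$

Now fix disjoint sets $I,J$ of size $r$, and condition on $(X_i)_{i\in I}$. By Lemma 8, the event (6) has probability at most
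$$\big(K\varphi\,(Kn2^{-m})^{c/D}\big)^r\le n^{-5r},$$
provided $K_0$ is large enough. There are at most $n^{2r}$ pairs $(I,J)$, and $r\ge D$. The total failure probability is at most $\sum_{D\ge1}n^{-3D}\le n^{-2}$. ∎

The next lemma is a standard Remez-type inequality, see [NSV03]. We include the short proof.

**Lemma 8 (Thin sublevel sets).** *For $F\in\mathcal F_D$ and $\epsilon>0$, the set $\{x\in Q:|F(x)|\le\epsilon\}$ has volume at most $K\epsilon^{c/D}$.*

*Proof.* Choose $x_0\in Q$ with $|F(x_0)|\ge e^{-D}$. For $x\in Q$, the function $t\mapsto F(x_0+t(x-x_0))$ is holomorphic on the $\rho/2$-neighborhood of $[0,1]$ in $\mathbb C$. Map this neighborhood conformally onto the unit disc, sending $0$ to $0$. We obtain a function $H$ with $|H|\le1$ and $|H(0)|\ge e^{-D}$. The interval becomes a fixed bi-Lipschitz arc in a disc $|z|\le r_1<1$.

Fix $r_2\in(r_1,1)$. By Jensen's formula, $H$ has $k\lesssim D$ zeros $z_1,\dots,z_k$ in $|z|<r_2$. Divide $H$ by their Blaschke product for that disc, and apply Harnack's inequality to the negative logarithm of the modulus of the quotient. This gives
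$$|H(z)|\ge e^{-KD}\prod_j\frac{|z-z_j|}2\qquad\text{for }|z|\le r_1 .$$

Choose the constant $c$ so that $ck/D\le1/2$. By the inequality of arithmetic and geometric means,
$$|H(z)|^{-c/D}\lesssim1+\frac1k\sum_j|z-z_j|^{-1/2},$$
where the sum is omitted if $k=0$. The right side has bounded integral along the arc. Polar coordinates around $x_0$ give $\int_Q|F|^{-c/D}\le K$, and Markov's inequality finishes the proof. ∎

The exponent $d-1$ comes from the following lemma. Dimension counts of this kind underlie the determinant method for rational points [BP89, BN17].

**Lemma 9 (Few zeros control all zeros).** *There is a constant $K_1\ge1$ with the following property. Let $F\in\mathcal F_D$, let $m\ge1$ be an integer, and put $r=\lceil K_1Dm^{d-1}\rceil$. Every finite set $Z\subseteq Q$ of zeros of $F$ has a subset $T$ with $|T|\le r$ such that*
$$\max_Z|G|\le r\max_T|G|+Kr2^{-m}$$
*for all holomorphic $G$ on $U$ with $|G|\le1$.*

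*Proof.* Divide $Q$ into $O(1)$ subcubes of side between $\rho/16$ and $\rho/8$. It suffices to treat the points of $Z$ in one subcube. By Lemma 8, the subcube contains a point $x_0$ with $|F(x_0)|\ge e^{-KD}$. In the coordinates $z=(x-x_0)/\rho$, the unit polydisc lies in $U$, and the subcube lies in $\{|z|_\infty\le1/8\}$.

Let $|G|_2$ be the Euclidean norm of the Taylor coefficients of $G$. This is the Hardy norm of the polydisc, so $|G|_2\le\sup|G|$ and $|FG|_2\le|G|_2$. Let $\Pi$ be truncation to the space $\mathcal P$ of polynomials of total degree at most $m$. By Cauchy–Schwarz,

$$|G(z)-\Pi G(z)|\le K4^{-m}|G|_2\qquad\text{for }|z|_\infty\le1/8 .\tag{7}$$

Consider the linear map $P\mapsto\Pi(FP)$ on $\mathcal P$. In the monomial basis it is triangular, with all diagonal entries equal to $F(x_0)$. Its singular values are at most one, and their product is at least $e^{-KD\dim\mathcal P}$. Since $\dim\mathcal P\le(2m)^d$, at most $KDm^{d-1}$ of them are smaller than $2^{-m}$.

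Write $\mathcal P=V\oplus W$ orthogonally, where $W$ is spanned by the left singular vectors of these small singular values. Every $v\in V$ equals $\Pi(FP)$ for some $P$ with $|P|_2\le2^m|v|_2$. As $FP$ vanishes on $Z$, inequality (7) gives $|v|\le K2^{-m}|v|_2$ on $Z$. Hence every $G$ as in the statement agrees on $Z$, up to an error $K2^{-m}$, with the $W$-component of $\Pi G$.

Finally, regard the evaluations at points of $Z$ as linear functionals on $W$. Among them, choose a basis of their span with maximal volume, and let $T$ be the corresponding set of points. Then $|T|\le\dim W$. By Cramer's rule, every other evaluation is a combination of these with coefficients of modulus at most one. The claim follows. ∎

### 3.3 The Exponent $d-1$ is Optimal

**Theorem 10.** *Let $d\ge2$. Draw the $X_i$ independently and uniformly from the union of the shells*
$$\Omega_+=\{\tfrac14\le|x|\le\tfrac12\},\qquad\Omega_-=\{\tfrac34\le|x|\le1\},$$
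*and give them the label $y(x)=\pm1$ on $\Omega_\pm$. Fix $p\ge1$ and any bandwidth. With probability $1-O(1/n)$, the hard-margin SVM with kernel $\kappa_p$ satisfies*
$$\Big(\frac{\log n}{\log\log n}\Big)^{d-1}\lesssim N\lesssim(\log n)^{d-1}.$$
*For $p=1$, the lower bound improves to $N\gtrsim(\log n)^{d-1}$.*

*Proof.* Let $f$ be a Schwartz function with compactly supported Fourier transform and $yf\ge1$ on both shells. For example, multiply $\frac25-|x|^2$ by a band-limited Schwartz function that is large on the unit ball. Then $1\lesssim\|w\|\le\|f\|$, and the upper bound follows from Theorem 6.

*The solution is almost radial.* With the stated probability, every point of either shell is within distance $n^{-1/(2d)}$ of a sample point in the same shell. Since $w$ has Lipschitz constant $\lesssim\|w\|$, we get $yw\ge1-\epsilon$ on both shells, with $\epsilon=Kn^{-1/(2d)}$.

Let $\bar w$ be the average of $w$ over all rotations. Then $\bar w/(1-\epsilon)$ is feasible, so $\|\bar w\|\ge(1-\epsilon)\|w\|$. Averaging is an orthogonal projection of $\mathcal H$, and therefore
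$$\|w-\bar w\|^2\le2\epsilon\|w\|^2 .$$

*A sparse solution is not almost radial.* Put $m=\lceil N^{1/(d-1)}\rceil$. For a parameter $\theta\in(0,1]$, define
$$\Theta(x)=\theta^{-1}(\sin\theta x_1,\dots,\sin\theta x_{d-1}).$$
There is a non-zero real polynomial $P$, of degree at most $m$ in each of its $d-1$ variables, such that $P\circ\Theta$ vanishes at all support vectors. Normalize it so that $P^2$ has integral one over $[-c_0,c_0]^{d-1}$, where $c_0=1/(8\sqrt d)$. Expanding in the Legendre polynomials of this cube gives $|P\circ\Theta|\le(K/\theta)^{dm}$ on $\mathbb R^d$.

Let $u=f\cdot(P\circ\Theta)^2$. Its Fourier transform is supported in a ball of radius $K(1+\theta m)$, so
$$\|u\|\le(K/\theta)^{2dm}\exp\big(K(1+\theta m)^p\big).$$

Consider the uniform distribution on a centered sphere of radius in $[\frac14,1]$. Its projection to the first $d-1$ coordinates has density at least $c$ on the open ball of radius $\frac14$. The image of this ball under $\Theta$ covers $[-c_0,c_0]^{d-1}$, and the Jacobian is at most one. So the average of $(P\circ\Theta)^2$ over the sphere is at least $c$, and
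$$\langle u,\bar w\rangle=\langle\bar u,w\rangle=\sum_i\alpha_iy_i\bar u(X_i)\ge c\sum_i\alpha_i=c\|w\|^2 .$$

On the other hand $\langle u,w\rangle=0$. It follows that $\|u\|\gtrsim\epsilon^{-1/2}\gtrsim n^{1/(4d)}$. The choice $\theta=1/m$ gives $m\log(Km)\gtrsim\log n$. If $p=1$, the choice $\theta=1$ gives $m\gtrsim\log n$. ∎

### 3.4 (Rough ⇒ Dense): Many Support Vectors without Label Noise

This direction is harder than the warm-up, because the SVM has no target that we could choose.

Let $(X_i,y_i)$ be i.i.d., with the two classes contained in disjoint compact sets $\Omega_\pm\subseteq Q$. Assume that there are a cube $B\subseteq\Omega_+$ and a number $\varphi_0>0$ such that $\Pr[X_i\in Y]\ge\varphi_0\operatorname{vol}(Y)$ for all measurable $Y\subseteq B$.

**Geometric Intuition.** As in [Jag13], a translation turns the SVM into a problem of Lasso type. Write $w=f+g$, where $f$ is a fixed function equal to $\pm1$ on $\Omega_\pm$. Up to a constant, $\frac12\|w\|^2$ equals $\frac12\|g\|^2+\langle f,g\rangle$.

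Inside $B$, the overshoot $g$ is essentially non-negative, so the linear term acts as an $L^1$ penalty on $g$. Such a penalty drives $g$ to zero away from the boundary. But $w$ can only be nearly constant if its support vectors form a very accurate quadrature rule, and that takes many points.

**Theorem 11.** *Consider a Matérn kernel, or $\kappa_p$ with $p<1/2$. There is $\tau_0>0$ such that for every fixed $\tau\le\tau_0$, with probability $1-O(1/n)$, the following holds for all $C\ge4/(\varphi_0n\tau^d)$, including $C=\infty$.*

*i) For a Matérn kernel, $N\ge c\,\varphi_0\operatorname{vol}(B)\,n$, where $c$ depends only on $d$ and $s$.*

*ii) For $\kappa_p$, we have $N\gtrsim n/\log n$.*

*Proof.* Translate and rescale space so that the bandwidth is one and $B=Q_L$. Small $\tau$ now means large $L$. The setting of Lemma 4 holds with $\nu=\varphi_0n\tau^d/2$. Moreover $C\ge2/\nu$ and $2\nu(2L)^d=\varphi_0\operatorname{vol}(B)\,n$. The theorem follows from Lemma 4, Proposition 12 and Lemma 5. ∎

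For the rest of this subsection we work in the rescaled coordinates. Constants depend only on $d$ and $a$. The threshold for "large $L$" may also depend on $\Omega_\pm$ and $B$, but not on the sample or on $\eta$.

**The Translation.** In the original coordinates, fix a compactly supported function equal to $\pm1$ on $\Omega_\pm$, by mollifying indicator functions with a small multiple of the scale of $\vartheta$. Its Fourier transform is $O(\exp(-c|\xi|^{\sigma'}))$. Let $f$ be this function in the rescaled coordinates. Then $\|f\|^2=O(L^d)$, and optimality in (1) gives $\|w\|\le\|f\|$. For large $L$, the function $g=w-f$ therefore satisfies
$$\|g\|^2\le L^{d+1/2}.$$

We have $\langle f,v\rangle=\int\tilde fv$, where $\tilde f$ is the inverse Fourier transform of $a\hat f$. Since $a(0)=1$, dominated convergence shows that $\|\tilde f-f\|_\infty\to0$ as $L\to\infty$. So we may assume $|\tilde f-1|\le\frac14$ on $Q_L$.

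If $\zeta$ is the square of a cutoff, define the local energy
$$\mathcal E(\zeta)=\|\zeta g\|^2+\|\zeta g\|_1 .$$
We say that $\zeta$ *shields* a cube $R\subseteq Q_L$ if $\zeta=1$ on $R$, and $|\langle(1-\zeta)g,v\rangle|\le\frac14\|v\|_1$ for all $v\in\mathcal H$ supported in $R$. In that case, all such $v$ satisfy

$$\langle w,v\rangle\ge\langle\zeta g,v\rangle+\int v-\tfrac12\|v\|_1 .\tag{8}$$

**Proposition 12 (The solution is flat inside a class).** *If $L$ is large, $C\ge2/\nu$, and (4) holds, then the set of support vectors satisfies (5) with $K_*=K_*(d,a)$.*

*Proof.* We iterate an energy inequality over shrinking cubes. This follows the pattern of De Giorgi's method, and of energy proofs of compact support for higher-order equations [Ber84].

*The cubes.* The condition $\sigma>p/(1-p)$ means $q>\sigma$. This is where $p<1/2$ is needed. Choose $\mu>1$ with $\mu\sigma<q$. Then $\mu<1/p-1/\sigma$, and so $\mu p/(1-p)<1$.

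Put $\delta_j=c_1L(j+1)^{-\mu}$ for $j\ge0$, with $c_1$ chosen so that $3\sum_j\delta_j=L/2$. Let $r_0=L$ and $r_{j+1}=r_j-3\delta_j$. Let $\chi_j$ be the cutoff of radius $r_j-\delta_j$ and width $\delta_j$, and put $\zeta_j=\chi_j^2$. Thus $\zeta_j$ is supported in $Q_{r_j}$, and equals one on the $\delta_j$-neighborhood of $Q_{r_{j+1}}$.

Set
$$E_j=L^{d+1}2^{-j},\qquad M_j=\max(1,E_j^{-1/2}).$$
Let $J$ be the first index with $\varepsilon_{M_J}L^{-\sigma}E_J\le\eta$. We prove by induction that $\mathcal E(\zeta_j)\le E_j$ for $j\le J$. For $j=0$, Lemma 2 i) gives $\mathcal E(\zeta_0)\lesssim\|g\|^2+L^{d/2}\|g\|$, so $\mathcal E(\zeta_0)\le E_0$ for large $L$.

*Shielding.* Suppose that the bounds hold up to index $j$. Write
$$(1-\zeta_j)g=(1-\zeta_0)g+\sum_{i<j}(\zeta_i-\zeta_{i+1})g .$$
The first term is bounded by $KL^{d+1}$, and is supported at distance at least $\delta_0$ from $Q_{r_{j+1}}$. The $i$-th summand has $L^1$ norm at most $E_i$, and is supported at distance at least $\delta_{i+1}$ from $Q_{r_{j+1}}$. For $v$ supported in that cube, Lemma 2 ii) gives

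$$|\langle(1-\zeta_j)g,v\rangle|\le\Big(KL^{d+1}\int_{|x|\ge\delta_0}\Gamma(|x|)\,dx+\sum_{i\ge0}\Gamma(\delta_{i+1})E_i\Big)\|v\|_1 .\tag{9}$$

The first term in the bracket is exponentially small in $L$. Using $e^{-\delta/4}\lesssim\delta^{-d-2}$, the second is at most
$$\frac KL\sum_{i\ge0}2^{-i}(i+2)^{\mu(d+2)}\exp\big(K(i+2)^{\mu p/(1-p)}\big)\lesssim\frac1L .$$
So for large $L$, the function $\zeta_j$ shields $Q_{r_{j+1}}$.

*The induction step.* Let $j<J$ and $t_j=\varepsilon_{M_j}\delta_{j+1}^{-\sigma}$. By the definition of $M_j$, we have $j+2\lesssim(1+\log M_j)\log L$. Hence
$$t_j\lesssim L^{-\sigma}(\log L)^q\,(j+2)^{\mu\sigma-q}.$$
Since $\mu\sigma<q$, it follows that $\sup_j t_j\log^{4d}(j+2)\to0$ as $L\to\infty$. Also $\eta<t_jE_j$, because $j<J$ and $\delta_{j+1}\le L$. For large $L$, Lemma 13 below with $\zeta=\zeta_j$ and $\chi=\chi_{j+1}$ yields
$$\mathcal E(\zeta_{j+1})\le K\log^{4d}(j+2)\;t_jE_j\le E_{j+1}.$$

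*One more step.* Let $\chi_*$ be the cutoff of radius $7L/16$ and width $L/16$. It is supported in $Q_{L/2}\subseteq Q_{r_{J+1}}$. Put $\zeta_*=\chi_*^2$. Lemma 13 with $\zeta=\zeta_J$ and $\chi=\chi_*$ gives
$$\mathcal E(\zeta_*)\lesssim\varepsilon_{M_J}L^{-\sigma}E_J+\eta\lesssim\eta .$$

Furthermore $\zeta_*$ shields $Q_{L/4}$, since the additional term $(\zeta_J-\zeta_*)g$ adds only $\Gamma(L/8)E_0\lesssim1/L$ to the bracket in (9). If $\psi\ge0$ is supported in $Q_{L/4}$ and vanishes at the support vectors, then (8) gives
$$0=\langle w,\psi\rangle\ge\tfrac12\int\psi-K\sqrt\eta\,\|\psi\| .$$
This is (5). ∎

**Lemma 13 (Energy decay).** *Assume (4) and $C\ge2/\nu$. Let $\zeta$ shield $R$, let $\mathcal E(\zeta)\le E$, and let $\chi$ be a cutoff of width $\delta$ supported in $R$. Put*
$$M=\max(1,E^{-1/2}),\qquad t=\varepsilon_M\delta^{-\sigma},\qquad\ell=\log(2+L/\delta).$$
*If $t\le1$, then $\mathcal E(\chi^2)\lesssim\ell^{4d}(tE+\eta)$.*

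*Proof.* Put $u=\zeta g$ and $v=\chi^2g=\chi^2u$. Sample points in $R$ have $y_i=1$ and $g(X_i)=w(X_i)-1$. So (3) implies
$$\langle w,v\rangle=\sum_i\alpha_iv(X_i)\le-\frac2\nu\sum_iv_-(X_i).$$
For $C=\infty$, both sides are zero. On the other hand, (4) gives
$$\int v-\tfrac12\|v\|_1=\tfrac12\|v\|_1-2\|v_-\|_1\ge\tfrac14\|v\|_1-\frac2\nu\sum_iv_-(X_i)-2\sqrt\eta\,\|v\| .$$
Inserting both inequalities into (8), we obtain

$$\langle u,\chi^2u\rangle+\tfrac14\|v\|_1\le2\sqrt\eta\,\|v\| .\tag{10}$$

Let $A=\|\chi u\|^2+\|v\|_1$. We claim that
$$\|u\|_{(M)}^2\lesssim E\qquad\text{and}\qquad\|\chi u\|_{(M)}^2\lesssim A .$$
If $M=1$, this holds because $a\ge1$. Otherwise $M\|u\|_\infty\lesssim M\sqrt E=1$, and so $M\|u\|_2^2\lesssim\|u\|_1$ and $M\|\chi u\|_2^2\lesssim\|v\|_1$.

Lemma 2 i) now gives $\|v\|\lesssim\ell^d\sqrt A$, and turns (10) into
$$A\lesssim t\ell^{2d}E+\ell^d\sqrt{\eta A}.$$
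Hence $A\lesssim\ell^{2d}(tE+\eta)$. Finally, $\mathcal E(\chi^2)=\|v\|^2+\|v\|_1\lesssim\ell^{2d}A$. ∎

## 4 Implications & Remarks

### 4.1 A Sharp Threshold for the Kernelized Lasso

**Corollary 14.** *Let the $X_i$ be independent and uniform in $Q$, use the kernel $\kappa_p$, and fix $\tau,\lambda>0$. If $p\ge1$, then for every target $b$, the solution of (2) has $O((\log n)^{d-1})$ non-zero entries with probability $1-O(1/n)$. If $p<1$, then for some target it has $\Omega(n/\log n)$ non-zero entries with this probability.*

*Proof.* The second claim is Theorem 3. For the first, the residual $u=b-\sum_i\beta_i\Phi(X_i)$ satisfies $\|u\|\le\|b\|$, and $u(X_i)=\pm\lambda$ whenever $\beta_i\ne0$.

On the ball $\|u\|\le\|b\|$, the quantities $\max_Q|u\mp\lambda|$ are bounded away from zero. Otherwise, weak compactness would give a function in $\mathcal H$ equal to $\pm\lambda$ on $Q$. This is impossible, since functions in $\mathcal H$ are real analytic on $\mathbb R^d$ and vanish at infinity. So Proposition 7 applies with a constant $D$. ∎

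### 4.2 Counting Support Vectors along the Regularization Path

Let $C<\infty$, and let $\xi_i=(1-y_iw(X_i))_+$ be the slacks. By (3), we have $\sum_i\alpha_i=\|w\|^2+C\sum_i\xi_i$, and every point off the margin has $\alpha_i\in\{0,C\}$. Also $\|w\|^2\le2Cn$.

Suppose that the kernel is analytic and that $w$ has a zero in $Q$, as any classifier that predicts both labels does. Applying Proposition 7 to $w\pm1$ gives
$$0\ \le\ N-\Big(\frac{\|w\|^2}C+\sum_i\xi_i\Big)\ \le\ K\big(\log(2+\Lambda\sqrt{2Cn})\big)^d\big(\log(n\varphi)\big)^{d-1}.$$
This holds on one event of probability at least $1-n^{-2}$, for all labelings and all such $C$. It is a finite-sample counterpart of the asymptotic statements in [SSWB00, Ste03b].

For Matérn kernels no such formula holds. In the setting of Theorem 11, the subtracted bracket is at most $\|f\|^2/C$, which is $o(n)$ whenever $nC\to\infty$. Yet $N\ge cn$. In particular, $N/n$ does not tend to twice the Bayes risk, which is zero here.

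### 4.3 Bandwidths, Touching Classes and Manifolds

The event in Proposition 7 depends on the kernel only through $\rho$. For the Gaussian $\exp(-|x-x'|^2/(2\tau^2))$, we can take $\rho=1$ and $\Lambda=e^{d/\tau^2}$. Thus
$$N\lesssim\big(1+\tau^{-2}+\log(1/\gamma)\big)^d\big(\log(n\varphi)\big)^{d-1}$$
for all bandwidths at once, including one chosen from the data.

No gap between the classes is needed. Suppose that both labels occur, and that $y_i=\operatorname{sign}u(X_i)$ for a fixed $u\in\mathcal H$ that is not identically zero on $Q$. By Lemma 8, with high probability $\min_i|u(X_i)|\ge(n\varphi)^{-K}$, with $K$ depending on $u$. Theorem 6 then gives $N\lesssim(\log(n\varphi))^{2d-1}$. For the Gaussian kernel, this covers halfspaces and all polynomial decision boundaries.

If the data are the image of points in $Q$ under an analytic map, we can pull the kernel back to $Q$. The exponent is then determined by the intrinsic dimension $d$.

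### 4.4 Screening and Sublinear Algorithms

Fix one point of each label. Every subset of the data containing these two points has margin at least $\gamma$. On the event of Proposition 7, its hard-margin SVM therefore has at most $N_0$ support vectors, where $N_0$ is the bound in Theorem 6. So the instance is an LP-type problem of combinatorial dimension at most $N_0$.

Clarkson's reweighting algorithm [Cla95] solves such a problem in an expected $O(N_0\log n)$ rounds. Each round solves a subproblem on $O(N_0^2)$ points and tests its solution on all points. For separated classes, this identifies the exact support vectors after reading only $n\operatorname{polylog}n$ of the $n^2$ entries of the kernel matrix.

## 5 Conclusions

A large margin alone does not make an SVM sparse. In fixed dimension, analytic kernels give $O((\log n)^{d-1})$ support vectors, and the exponent cannot be improved. Matérn kernels of any smoothness give linearly many at small bandwidths, even for perfectly separated classes.

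Two gaps remain. For the Gaussian kernel, our bounds differ by a factor $(\log\log n)^{d-1}$. For $\kappa_p$ with $1/2\le p<1$, the kernelized Lasso can be dense, but we do not know whether the SVM can.

## A Proofs of the Locality and Sampling Lemmas

**Proof of Lemma 2.** i) Let $V=\log(a+M)$ and $\omega_M=(1+\log M)^{1/p}$. We have
$$|\nabla V|\lesssim\langle\omega\rangle^{p-1}\min(1,a/M).$$
Integrating along a segment gives $|V(\omega+\xi)-V(\omega)|\lesssim|\xi|^p$.

We also have $|\nabla V|\lesssim\omega_M^{p-1}$. Indeed, where $a\ge\sqrt M$ we have $\langle\omega\rangle\gtrsim\omega_M$, and elsewhere $a/M\le M^{-1/2}\lesssim\omega_M^{p-1}$. Since $\min(\omega_M^{p-1}|\xi|,|\xi|^p)\le\omega_M^{p-\sigma}|\xi|^\sigma$, we conclude that
$$|V(\omega+\xi)-V(\omega)|\le\varepsilon_M|\xi|^\sigma=t|\delta\xi|^\sigma .$$

Write $a_M=a+M$ and $\xi=\omega-\omega'$. For $t\le1$, this implies
$$\sqrt{\frac{a_M(\omega)}{a_M(\omega')}}\le e^{|\delta\xi|^\sigma},\qquad\frac{|a(\omega)-a(\omega')|}{\sqrt{a_M(\omega)a_M(\omega')}}\le2\sinh\frac{t|\delta\xi|^\sigma}2\le t\,e^{|\delta\xi|^\sigma}.$$

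The cutoff satisfies $|\hat\chi(\xi)|\lesssim\prod_k\min(L,1/|\xi_k|)\exp(-|\delta\xi_k|^{\sigma'})$, and therefore
$$\int|\hat\chi(\xi)|\,e^{|\delta\xi|^\sigma}d\xi\lesssim\ell^d .$$
Young's convolution inequality now gives the first estimate.

On the Fourier side, the bilinear form $\langle\chi u,v\rangle-\langle u,\chi v\rangle$ has kernel $(2\pi)^{-2d}\hat\chi(\omega-\omega')(a(\omega)-a(\omega'))$. By the same argument, it is at most $Kt\ell^d\|u\|_{(M)}\|v\|_{(M)}$ in absolute value. Taking $v=\chi u$ gives the second estimate.

ii) Let $k_\epsilon$ be the inverse Fourier transform of $a(\omega)e^{-\epsilon\langle\omega\rangle^2}$. By dominated convergence,
$$\langle u,v\rangle=\lim_{\epsilon\to0}\iint k_\epsilon(x-x')\,u(x)v(x')\,dx\,dx' .$$

By radial symmetry, it suffices to bound $k_\epsilon$ at $x=(r,0,\dots,0)$. Move the contour for $\omega_1$ to $\omega_1+\frac i2\langle\omega\rangle$. Throughout this deformation, the continuation of $1+\sum_k\omega_k^2$ has real part at least $\frac34\langle\omega\rangle^2$ and modulus at most $2\langle\omega\rangle^2$. So the integrand stays holomorphic and decays rapidly. Uniformly in $\epsilon$, we obtain
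$$|k_\epsilon(x)|\lesssim\int\exp\big(K\langle\omega\rangle^p-r\langle\omega\rangle/2\big)\,d\omega\lesssim e^{-r/4}\sup_{z\ge1}\exp\big((K+1)z^p-rz/4\big).$$
The supremum is at most $\exp(K'r^{-p/(1-p)})$. ∎

**Proof of Lemma 4.** Call a cell $Y\subseteq Q_L$ *thin* if it contains fewer than $\nu\operatorname{vol}(Y)$ sample points. By Chernoff's bound, this has probability at most $\exp(-\nu\operatorname{vol}(Y)/4)$.

Write $\operatorname{osc}_Yv=\sup_Yv-\inf_Yv$. If $Y$ is not thin, averaging over its sample points gives
$$\int_Yv_-\le\frac1\nu\sum_{X_i\in Y}v_-(X_i)+\operatorname{vol}(Y)\operatorname{osc}_Yv .$$
So it suffices to partition $Q_L$ into cells that are not thin, in such a way that

$$\sum_Y\operatorname{vol}(Y)\operatorname{osc}_Yv\le\tfrac18\|v\|_1+\sqrt\eta\,\|v\| .\tag{11}$$

*The kernel $\kappa_p$.* Use a grid whose side $h$ is about a large constant times $(\log n/n)^{1/d}$. With probability $1-O(1/n)$, no cell is thin.

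Let $\phi$ be a real Schwartz function with $\hat\phi=1$ on the unit ball. Put $\omega_0=c_2/h$ and $v_0=v*\omega_0^d\phi(\omega_0\,\cdot)$. The function $x\mapsto\sup_{|x'-x|\le\sqrt d}|\nabla\phi(x')|$ is integrable, and so
$$\sum_Y\operatorname{vol}(Y)\operatorname{osc}_Yv_0\le K\omega_0h\|v\|_1\le\tfrac18\|v\|_1$$
for a small constant $c_2$. By Cauchy–Schwarz,
$$\|v-v_0\|_\infty\lesssim\Big(\int_{|\omega|>\omega_0}\frac{d\omega}{a(\omega)}\Big)^{1/2}\|v\|\lesssim e^{-\omega_0^p/4}\|v\| .$$
This proves (11) for large $n$.

*Matérn kernels.* To avoid losing a logarithm, we adapt the cell size to the local density of the sample, as in [KS24]. Let $\Sigma$ be the sum of $\operatorname{side}(Y)^{2s+d}$ over all thin dyadic subcubes $Y$ of $Q_L$. Summing over the dyadic side lengths $h$,
$$\mathbb E\,\Sigma\le(2L)^d\sum_hh^{2s}e^{-\nu h^d/4}\lesssim L^d\nu^{-2s/d}.$$

Multinomial counts are negatively associated [JP83]. So the number of thin cubes of a given size has variance at most its mean. The standard deviation of $\Sigma$ is therefore at most
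$$\sum_hh^{2s+d}(2L/h)^{d/2}e^{-\nu h^d/8}\lesssim L^d\nu^{-2s/d}(\nu L^d)^{-1/2}.$$
By Chebyshev's inequality, $\Sigma\lesssim L^d\nu^{-2s/d}$ with probability $1-O(1/n)$. We assume this event.

Fix an integer $k=k(d,s)\ge1$, to be chosen below. Call a dyadic cube *good* if none of its descendants $k$ levels down is thin. For large $n$, the bound on $\Sigma$ implies that $Q_L$ is good. Starting from $Q_L$, subdivide a cube whenever all its children are good. This process terminates, because the sample is finite.

Each final cube $R$, of side $h_R$, is good and contains a thin cube of side $2^{-k-1}h_R$. Hence $\sum_Rh_R^{2s+d}\lesssim\Sigma$. Our cells are the descendants $k$ levels below the final cubes.

The Bramble–Hilbert lemma, including its fractional version [DS80], and the Sobolev embedding give a polynomial $P$ of degree less than $s$ with
$$\sup_R|v-P|\le e_R:=Kh_R^{s-d/2}|v|_{s,R}.$$
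Here $|v|_{s,R}$ is the Sobolev–Slobodeckij seminorm on $R$. These seminorms satisfy $\sum_R|v|_{s,R}^2\lesssim\|v\|^2$.

By equivalence of norms on polynomials of bounded degree, every cell $Y\subseteq R$ has $\operatorname{osc}_YP\le K2^{-k}h_R^{-d}\int_R|P|$. Choose $k$ so that $K2^{-k}\le\frac18$. Then
$$\sum_{Y\subseteq R}\operatorname{vol}(Y)\operatorname{osc}_Yv\le\tfrac18\int_R|v|+3h_R^de_R .$$
By Cauchy–Schwarz, $\sum_Rh_R^de_R\lesssim\sqrt\Sigma\,\|v\|$. This proves (11). ∎
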